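\documentclass{amsart}
\usepackage{amsthm, amssymb, mathtools, enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\fp}{\mathbb{F}_p}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\HF}{\mathrm{HF}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Sharp threshold for random hypersurfaces]{Sharp threshold for universality of singularities of random hypersurfaces of degree at least seven}
\author{Claude}
\date{Autonomous unpublished manuscript}

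\begin{abstract}
Fix a prime $p$ and a degree $d\ge 7$. Let $f_n$ be a random form of degree $d$ in $n+1$ variables over $\mathbb{F}_p$ whose coefficients are independent and take no value with probability greater than $1-\alpha_n$. We prove that if $n\alpha_n-\log n\to\infty$, then the hypersurface $f_n=0$ is smooth with probability tending to $\prod_{i\ge1}(1-p^{-i})$, and its numbers of singular closed points of each degree converge to independent Poisson variables. The condition on $\alpha_n$ is optimal, and we determine the probability of smoothness in the critical window. This gives an analogue, for symmetric tensors of order at least seven, of the sharp universality theorem for random symmetric matrices. As an application, $\frac{\log n}{n}$ is the sharp threshold for a random form of fixed degree $d\ge7$ with coefficients in $\{0,1\}$ to be smooth over $\mathbb{C}$. The main new tool is a sieve, based on the polynomial method, which excludes singular points of large degree. It requires neither uniform coefficients nor $d>p$.
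\end{abstract}
\maketitle

\section{Introduction}\label{Sec1}

Throughout the paper, $p$ is a prime and $K$ is an algebraic closure of $\fp$. For $\al\in(0,1/2]$, a random element of $\fp$ is \emph{$\al$-balanced} if none of its values has probability greater than $1-\al$. A random form $f=\sum_M a_MM$ of degree $d$ in $\fp[x_0,\dots,x_n]$ is \emph{$\al$-balanced} if its coefficients are independent and $\al$-balanced. Different coefficients may have different laws. The \emph{singular locus} of $f$ is the common zero locus of $f,\partial_0f,\dots,\partial_nf$ in $\PP^n$, and $f$ is \emph{smooth} if this locus has no $K$-point. We write $s_e(f)$ for the number of its closed points of degree $e$.

When $d=2$ and $p$ is odd, a form is a symmetric matrix, and smoothness means invertibility. Wood \cite{Woo17, Woo19} showed that the cokernel of a large balanced matrix has a limiting distribution which does not depend on the laws of the entries. Nguyen and Wood \cite{NW22} allowed sparse non-symmetric matrices, and Lee \cite{Lee25} found the sharp threshold for these over $\fp$. Jung, Lee and Yu then found it for the non-symmetric, symmetric and alternating models over $\bZ_p$. The following is a special case of their result.

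\begin{thm}\label{thm_JLY}
(\cite[Corollary 1.6]{JLY26}) Fix $c>1$. If $A(n)$ is a symmetric $n\times n$ matrix over $\fp$ whose upper triangular entries are independent and $\frac{c\log n}{n}$-balanced, then
$$
\lim_{n\to\infty}\bP(\det A(n)\ne0)=\prod_{i=1}^\infty(1-p^{1-2i}).
$$
\end{thm}

For non-symmetric matrices over a finite field, Shen \cite{She26} has since weakened the hypothesis on the balance parameter $\al_n$ to $n\al_n-\log n\to\infty$.

In higher degree, the basic result is Poonen's Bertini theorem. It concerns uniform coefficients and a fixed number of variables.

\begin{thm}\label{thm_Poonen}
(\cite[Theorem 1.1]{Poo04}) Fix $n$, and let $f$ be a uniformly random form of degree $d$ in $\fp[x_0,\dots,x_n]$. Then
$$
\lim_{d\to\infty}\bP(f\text{ is smooth})=\prod_{i=1}^{n+1}(1-p^{-i}).
$$
\end{thm}

In the same regime, Ono and Swaminathan \cite{OS26} proved a conjecture of Browning and Sawin: a form with random signs as coefficients is smooth over $\bC$ with probability tending to $1$.

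The regime of random matrix theory is the opposite one, with $d$ fixed and $n\to\infty$. One would like to know whether universality and its sharp threshold depend on the linearity of the equation $Ax=0$, or whether they survive when the determinant is replaced by the discriminant. Our main theorem shows that both survive, at every prime, in every degree $d\ge7$. Put
$$
\lambda_e:=\frac{1}{e(p^e-1)},\qquad\text{so that}\qquad \exp\Big(-\sum_{e\ge1}\lambda_e\Big)=\prod_{i=1}^\infty(1-p^{-i}).
$$

\begin{thm}\label{main thm}
Fix a prime $p$ and an integer $d\ge7$. Let $f_n$ be an $\al_n$-balanced random form of degree $d$ in $\fp[x_0,\dots,x_n]$, where $n\al_n-\log n\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item (Smoothness) We have
$$
\lim_{n\to\infty}\bP(f_n\text{ is smooth})=\prod_{i=1}^\infty(1-p^{-i}).
$$
\item (Singular locus) The singular locus of $f_n$ is finite with probability tending to $1$. For every finitely supported sequence $(k_e)_{e\ge1}$ of nonnegative integers,
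$$
\lim_{n\to\infty}\bP\big(s_e(f_n)=k_e\text{ for all }e\big)=\prod_{i=1}^\infty(1-p^{-i})\prod_{e=1}^\infty\frac{\lambda_e^{k_e}}{k_e!}.
$$
\end{enumerate}
\end{thm}

The limit in (a) is the one suggested for uniform coefficients by letting $n\to\infty$ in Theorem \ref{thm_Poonen}. It differs from the limit in Theorem \ref{thm_JLY}, and equals the limit for \emph{non-symmetric} matrices.

Near the threshold, the only obstruction to universality comes from the $n+1$ coordinate points. The $i$-th coordinate point is singular exactly when the coefficients of $x_i^{d-1}x_j$ vanish for all $0\le j\le n$. The probability that no coordinate point is singular is therefore
$$
\pi_n:=\prod_{i=0}^n\Big(1-\prod_{j=0}^n\bP\big(a_{x_i^{d-1}x_j}=0\big)\Big).
$$

\begin{thm}\label{main thm_window}
Fix a prime $p$ and an integer $d\ge7$. If $f_n$ is a $\frac{0.9\log n}{n}$-balanced random form of degree $d$ in $\fp[x_0,\dots,x_n]$, then
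$$
\bP(f_n\text{ is smooth})=\pi_n\prod_{i=1}^\infty(1-p^{-i})+o(1).
$$
\end{thm}

It follows that the hypothesis on $\al_n$ in Theorem \ref{main thm} cannot be weakened (Section \ref{Sec5}). Since $p$ is arbitrary, we also obtain a result in characteristic zero. It is an analogue for discriminants of the nonsingularity theorems of Costello, Tao and Vu \cite{CTV06} and Costello and Vu \cite{CV08}.

\begin{cor}\label{main cor}
Fix $d\ge7$, and let $f_n\in\bZ[x_0,\dots,x_n]$ be a random form of degree $d$ with independent coefficients.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $n\al_n-\log n\to\infty$ and that the $f_n$ are $\al_n$-balanced modulo each prime in a fixed infinite set. Then $f_n$ is smooth over $\bC$ with probability tending to $1$.
\item Fix $c\in\mathbb{R}$. If each coefficient is $1$ with probability $\frac{\log n+c}{n}$ and $0$ otherwise, then $f_n$ is smooth over $\bC$ with probability tending to $\exp(-\exp(-c))$.
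\end{enumerate}
\end{cor}

\begin{rmk}
The degrees $3\le d\le6$ are not covered. The assumption $d\ge7$ is used when Proposition \ref{prop_compare} is applied to quintics, and in the proof of Proposition \ref{prop_case3b}.
\end{rmk}

As in \cite{JLY26}, we reduce to two-point laws and compute moments by Fourier analysis. For matrices, moments suffice, because a singular matrix has a rational kernel vector. For forms they only see closed points of bounded degree, whereas B\'ezout's theorem allows isolated singular points of degree exponential in $n$. Poonen treats points of large degree by adding $p$-th powers, which decouples $f$ from its derivatives. This requires $d>p$, and the resulting bound $d^np^{-d/p}$ (see \cite{BK12}) is trivial in our regime.

Our replacement is Proposition \ref{prop_sieve}. Write $f=g+g'$ with $g$ and $g'$ independent, and let $Jg=(g,\nabla g)$ in an affine chart. A singular point of $f$ is an intersection point of the graphs of $Jg$ and $-Jg'$, which are $n$-dimensional subvarieties of $K^{2n+1}$. If these graphs meet often, then most of the intersection points lie in a set whose Hilbert function is that of a set of dimension at most $2n$. On the other hand, we may keep $f$ fixed and redistribute monomials between $g$ and $g'$. The intersection point then fills out an $(n+1)$-dimensional fibre, and comparing the two Hilbert functions gives a contradiction.

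Several ideas are adapted from elsewhere. The first half of the argument just described is in the spirit of the degree reduction of Guth and Katz \cite{GK10}. Lemma \ref{lem_growth} is a Hilbert function version of the additive basis theorem of Alon, Linial and Meshulam \cite{ALM91}. The second moment computation in Lemma \ref{lem_robust} is a planting argument of the kind used in \cite{MNSZ22}. Lemma \ref{lem_expose} follows the successive intersection argument of \cite{Poo04}, and Proposition \ref{prop_case2b} is a linear analogue of counting sets with small sumset \cite{Gre05}.

The paper is arranged as follows. Section \ref{Sec2} compares a balanced form with a uniform form of smaller degree. Section \ref{Sec3} computes the moments and deduces the main theorems from an error estimate, which is proved in Section \ref{Sec4}. Section \ref{Sec5} shows that the threshold is sharp, and Section \ref{Sec6} treats characteristic zero.

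\section{The local probabilities}\label{Sec2}

\subsection{Setting}
We use the following conventions in Sections \ref{Sec2}--\ref{Sec4}.
\begin{itemize}
\item The prime $p$ and the degree $d\ge7$ are fixed, and $n$ is sufficiently large. All estimates are uniform in the laws of the coefficients. We write $[n]=\{1,\dots,n\}$ and $\binom{n}{\le s}=\sum_{i\le s}\binom ni$.
\item We put $\al:=\frac{0.9\log n}{n}$, and $f$ is an $\al$-balanced form of degree $d$ in $x_0,\dots,x_n$. It has $N:=\binom{n+d}{d}$ coefficients. An $\al$-balanced element is also $\al'$-balanced for every $\al'\le\al$.
\item We fix $\ep\in(0,\frac1{50})$ so small that, for large $n$,
\begin{equation}\label{eq_eps}
\binom{n+1}{\le 2\ep n}^2d^{\ep n}\le1.01^n.
\end{equation}
A point of $\PP^m$, where $m\le n$, is \emph{dense} if at least $\ep n$ of its homogeneous coordinates are nonzero.
\item For a finite subscheme $Z\subset\PP^m$ over $\fp$, let $h_a(Z)\le\deg Z$ be the rank of the restriction map from forms of degree $a$ to $H^0(Z,\mc O_Z(a))$. A closed point $P$ is \emph{tame} if $h_2(P)=\deg P$, and \emph{wild} otherwise.
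\item If $Z$ is reduced, $2Z$ denotes its first-order neighborhood, which has degree $(m+1)\deg Z$. A form is singular along $Z$ if and only if it vanishes on $2Z$.
\end{itemize}

\begin{lem}\label{lem_twopoint}
(\cite[proof of Lemma 4.1]{JLY26}) For $0<\al'<1/2$, every $\al'$-balanced law on $\fp$ is a mixture of laws of the form $b+c\xi$. Here $b\in\fp$ and $c\in\fp^\times$ are constants, and $\xi\in\{0,1\}$ has mean $\al'$.
\end{lem}

Indeed, these laws are the vertices of the polytope of $\al'$-balanced laws. Let $\zeta=\exp(2\pi i/p)$. Since $|1-\al+\al\zeta^c|^2=1-4\al(1-\al)\sin^2(\pi c/p)$, every $\al$-balanced element $y$ satisfies
\begin{equation}\label{eq_fourier}
|\bE(\zeta^{cy})|\le\theta:=\exp(-\al/p^2)\qquad(c\in\fp^\times).
\end{equation}

\begin{lem}\label{lem_jets}
If $Z\subset\PP^m$ is finite and reduced, then $h_{2a+1}(2Z)\ge(m+1)h_a(Z)$.
\end{lem}

\begin{proof}
Ranks may be computed over $K$. Choose $h_a(Z)$ geometric points $P_i$ of $Z$ and forms $Q_i$ of degree $a$ such that $Q_i(P_j)\ne0$ if and only if $i=j$. As $\ell$ ranges over linear forms, $Q_i^2\ell$ takes every value on $2P_i$, and it vanishes on $2P_j$ for $j\ne i$.
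\end{proof}

\subsection{A general estimate}
Let $\mc G$ be the $\sigma$-algebra generated by the coefficients of the monomials which involve at most two variables.

\begin{prop}\label{prop_compare}
Fix integers $b\ge1$, $D\le d$ and $0\le a\le D-2$. Let $g$ be an $\al$-balanced form of degree $D$ on $\PP^m$, where $m\le n$. Let $Z\subset\PP^m$ be a finite subscheme supported on at most $b$ closed points, all of them dense, and let $z\in H^0(Z,\mc O_Z(D))$.
\begin{enumerate}[label=(\alph*)]
\item We have $\bP(g|_Z=z)\le(1+2^{-n})p^{-h_a(Z)}$.
\item If $a\le D-3$ and $h_a(Z)=\deg Z$, then $\bP(g|_Z=z\mid\mc G)=(1+O(2^{-n}))p^{-\deg Z}$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $h=h_a(Z)$ and $l=\binom{\lceil\ep n\rceil}{2}$. For the $i$-th closed point of $Z$, choose distinct squarefree monomials $u_{i,1},\dots,u_{i,l}$ of degree $D-a$ which do not vanish there. For fixed $j$, some $K$-linear combination of the $u_{i,j}$ vanishes at no geometric point of $Z$. Hence the monomials $u_{i,j}M$, with $i$ arbitrary and $\deg M=a$, span a space of dimension at least $h$ on $Z$. Let $\mc B_j$ consist of $h$ of them which are linearly independent on $Z$. Each monomial lies in at most $\mu:=b2^d$ of the sets $\mc B_j$.

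Let $\chi$ be a uniformly random $\fp$-linear functional on $H^0(Z,\mc O_Z(D))$, and write $g=\sum a_MM$. Fourier inversion gives
$$
\bP(g|_Z=z)=\bE_\chi\Big(\zeta^{-\chi(z)}\prod_M\bE\big(\zeta^{a_M\chi(M)}\big)\Big).
$$
Let $w_j=\#\{M\in\mc B_j:\chi(M)\ne0\}$. By \eqref{eq_fourier} and the AM--GM inequality, the absolute value of the product is at most
$$
\prod_{j=1}^l\theta^{w_j/\mu}\le\frac1l\sum_{j=1}^l\theta^{lw_j/\mu}.
$$
For each $j$, the values of $\chi$ on $\mc B_j$ are independent and uniform. The mean of the right side is therefore
$$
p^{-h}\big(1+(p-1)\theta^{l/\mu}\big)^h\le(1+2^{-n})p^{-h},
$$
because $\theta^{l/\mu}=\exp(-\Theta(n\log n))$ and $h\le N$. This proves (a).

In (b), every monomial in $\mc B_j$ involves at least three variables, so the same estimate holds conditionally on $\mc G$. The term $\chi=0$ contributes exactly $p^{-h}$. The other terms thus contribute at most $2^{-n}p^{-h}$ in absolute value.
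\end{proof}

Taking $a=5$ and using Lemma \ref{lem_jets}, we obtain
\begin{equation}\label{eq_local}
\bP(f|_{2Z}=0)\le2p^{-h_5(2Z)}\le2p^{-(n+1)h_2(Z)}
\end{equation}
whenever $Z\subset\PP^n$ is a union of a bounded number of dense closed points, of arbitrary degrees. This bound has the right order for tame points. The next theorem, proved in Section \ref{Sec4}, disposes of the others.

\begin{thm}\label{thm_error}
With probability $1-o(1)$, every singular closed point of $f$ is either a coordinate point or is both dense and tame.
\end{thm}

\section{Main term of the moments}\label{Sec3}

Let $s'_e$ be the number of dense singular closed points of $f$ of degree $e$. Write $(s)_k=s(s-1)\cdots(s-k+1)$.

\begin{prop}\label{prop_moment}
Fix $E\ge1$ and integers $k_1,\dots,k_E\ge0$. Uniformly in $\mc A\in\mc G$,
$$
\bE\Big(\mathbf 1_{\mc A}\prod_{e\le E}(s'_e)_{k_e}\Big)=\bP(\mc A)\prod_{e\le E}\lambda_e^{k_e}+o(1).
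$$
\end{prop}

\begin{proof}
The left side is the sum of $\bP(\mc A\cap\{f|_{2Z}=0\})$ over ordered tuples of distinct dense closed points of prescribed degrees $e_1,\dots,e_b$, where $Z$ is the union of the points. Put $G=\prod_i\bF_{p^{e_i}}$. Each tuple is represented by exactly $\prod_ie_i(p^{e_i}-1)$ vectors in $G^{n+1}$. The entries of any such vector span an $\fp$-subspace of $G$ of dimension $h_1(Z)$.

With probability $1-o(1)$, a uniform vector in $G^{n+1}$ spans $G$ and has at least $\ep n$ nonzero entries in each factor. It then represents one of our tuples. So there are $(1+o(1))|G|^{n+1}\prod_i\lambda_{e_i}$ tuples with $h_1(Z)=\deg Z$. For these, Lemma \ref{lem_jets} gives $h_3(2Z)=\deg 2Z$. By Proposition \ref{prop_compare}(b), each contributes $(1+o(1))\bP(\mc A)|G|^{-(n+1)}$.

For $r<\deg Z$, there are $O(p^{r(n+1)})$ tuples with $h_1(Z)=r$. The Hilbert function of a finite set of points increases strictly until it reaches the number of points, so $h_2(Z)\ge r+1$. By \eqref{eq_local}, these tuples contribute $O(p^{-n})$ in total.
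\end{proof}

\begin{proof}[Proof of Theorems \ref{main thm} and \ref{main thm_window}]
Let $\mc A\in\mc G$ be the event that no coordinate point is singular, so that $\bP(\mc A)=\pi_n$. There are at most $\lambda_ep^{(n+1)e}$ closed points of degree $e$. By \eqref{eq_local}, the probability that a dense tame point of degree greater than $E$ is singular is at most $2\sum_{e>E}\lambda_e$. Theorem \ref{thm_error} now shows that, outside an event of probability $2\sum_{e>E}\lambda_e+o(1)$, every singular closed point is a coordinate point or is dense of degree at most $E$.

Consider a subsequence along which $\pi_n$ has a positive limit. By Proposition \ref{prop_moment} and the method of moments, conditionally on $\mc A$, the variables $s'_1,\dots,s'_E$ converge to independent Poisson variables with means $\lambda_1,\dots,\lambda_E$. Letting $E\to\infty$, we get
$$
\bP\big(\mc A\cap\{s_e(f)=k_e\text{ for all }e\}\big)=\pi_n\prod_{e\ge1}\exp(-\lambda_e)\frac{\lambda_e^{k_e}}{k_e!}+o(1).
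$$
This is trivial along subsequences with $\pi_n\to0$, so it holds in general. Taking all $k_e=0$ gives Theorem \ref{main thm_window}.

If $n\al_n-\log n\to\infty$, then $1-\pi_n\le(n+1)(1-\al_n)^{n+1}\to0$, and the formulas in Theorem \ref{main thm} follow. Finiteness of the singular locus follows from Theorem \ref{thm_error}, since tame points have degree at most $\binom{n+2}{2}$.
\end{proof}

\section{Error term}\label{Sec4}

\subsection{Some lemmas}
The \emph{degree} of a closed set $X\subseteq K^m$ is the sum of the degrees of its irreducible components. We use two standard forms of B\'ezout's inequality. Intersecting with a hypersurface of degree at most $D$ multiplies the degree by at most $D$. A closed subset of $K^m$ defined by polynomials of degree at most $D$ has degree at most $D^m$.

\begin{lem}\label{lem_expose}
Let $X\subseteq K^m$ be closed of dimension at most $s$, let $\mc T\subseteq X$, and let $0<\rho\le1$. Let $g_1,\dots,g_l$ be independent random polynomials over $\fp$ of degree at most $d$, with $\bP(g_j(x)=0)\le\rho$ for all $j$ and all $x\in\mc T$. Then they have a common zero in $\mc T$ with probability at most
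$$
\deg X\cdot\sum_{i\le s}\binom lid^i\rho^{l-i}.
$$
\end{lem}

\begin{proof}
Call the sum $\phi(l,s)$, with $\phi(l,-1)=0$. We use induction on $l$, the case $l=0$ being clear. We may assume that $X$ is irreducible and that $\mc T$ is nonempty. Then $g_1$ vanishes identically on $X$ with probability at most $\rho$. Otherwise it cuts out a set of dimension at most $s-1$ and degree at most $d\deg X$. The claim follows from $\phi(l,s)=\rho\phi(l-1,s)+d\phi(l-1,s-1)$.
\end{proof}

For $\fp$-subspaces $A,B$ of a field, $AB$ denotes the span of all products $ab$ with $a\in A$ and $b\in B$.

\begin{lem}\label{lem_add}
Let $A$ and $V$ be nonzero $\fp$-subspaces of a finite field $G$.
\begin{enumerate}[label=(\alph*)]
\item If $1\in V$ and $V$ generates the field $G$, then $AV=G$ or $\dim AV\ge\dim A+\frac12\dim V$.
\item For $k\ge1$, we have $\dim V^k\le(\dim V^2/\dim V)^k\dim V$.
\end{enumerate}
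\end{lem}

\begin{proof}
(a) The linear Kneser theorem \cite{HLX02} states that $\dim AB\ge\dim A+\dim B-\dim F$ for nonzero subspaces $A,B$, where $F$ is the field $\{y\in G:yAB\subseteq AB\}$. Let $F$ be this field for $AV$, and apply the theorem with $B=FV$. If $AV\ne G$, then $F\ne G$, so $V\not\subseteq F$ and $\dim FV\ge2\dim F$. Hence $\dim FV-\dim F\ge\frac12\dim V$.

(b) This is the linear Pl\"unnecke inequality \cite{Lec14}. We recall the proof, which follows Petridis. Choose a nonzero subspace $X\subseteq V$ minimizing $c=\dim XV/\dim X$. We claim that $\dim CXV\le c\dim CX$ for every subspace $C$. Write $C=C'\oplus\fp w$ and $Y=\{y\in X:wy\in C'X\}$. Then
$$
\dim CX=\dim C'X+\dim X-\dim Y,\qquad \dim CXV\le\dim C'XV+\dim XV-\dim YV.
$$
The claim follows by induction on $\dim C$. Thus $\dim V^k\le\dim XV^k\le c^k\dim X$.
\end{proof}

\subsection{A sieve for sums of independent polynomials}\label{Sub42}
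For $A\subseteq K^m$, let $\HF_D(A)$ be the dimension of the space of functions on $A$ given by polynomials of degree at most $D$. Fix a graded monomial order. An exponent is \emph{standard} for $A$ if it is not the leading exponent of a polynomial vanishing on $A$. The standard exponents form a down-set in $\bZ_{\ge0}^m$, and $\HF_D(A)$ counts those of degree at most $D$. Dividing exponents by an integer $c\ge1$ and rounding down gives
\begin{equation}\label{eq_double}
\HF_{cD}(A)\le c^m\,\HF_D(A).
\end{equation}
For $g\in K[x_1,\dots,x_n]$, put $Jg=(g,\partial_1g,\dots,\partial_ng)$. The following proposition and its proof are valid over any field.

\begin{prop}\label{prop_sieve}
Let $g,g'\in K[x_1,\dots,x_n]$ be independent random polynomials of degree at most $d$, each taking finitely many values. Let $\mc E_i$ be disjoint events of positive probability determined by $(g,g')$. Let $y_i\in K^n$ be points such that $J(g+g')(y_i)=0$ on $\mc E_i$. Let $D\ge1$ be an integer and let $\ga,H>0$. Suppose that, for every $i$ and every $A\subseteq K^{n+1}$,
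\begin{equation}\label{eq_spread}
\bP\big(Jg(y_i)\notin A\mid\mc E_i\big)\le\ga\quad\Longrightarrow\quad\HF_D(A)\ge H.
\end{equation}
Then
$$
\sum_i\bP(\mc E_i)\le\frac{3(2d+4)^{2n}D^{n+1/2}}{\ga H}.
$$
\end{prop}

\begin{proof}
Let $\delta>0$ be the left side. For a set $X$ of points $y_i$, put $\nu(X)=\sum_{i:\,y_i\in X}\bP(\mc E_i)$. Choose a nonempty $X$ maximizing $\nu(X)^{2n}/\HF_D(X)$. Nonempty subsets of $K^n$ satisfy $1\le\HF_D\le(2D)^n$. Therefore
\begin{equation}\label{eq_X}
\nu(X)\ge\delta(2D)^{-1/2},\qquad\text{and}\qquad\HF_D(X')\ge4^{-n}\HF_D(X)\ \text{ whenever }\nu(X')\ge\tfrac12\nu(X).
\end{equation}

Let $\mc P$ be the space of polynomials in $(y,z)\in K^n\times K^{n+1}$ of degree at most $D$ in $y$ and at most $D$ in $z$. Let $[y,z]\in\mc P^*$ denote evaluation at $(y,z)$. On each event $\mc E_i$ with $y_i\in X$, define
$$
w(g,g'):=[y_i,Jg(y_i)]=[y_i,-Jg'(y_i)],
$$
and put $w(g,g')=0$ elsewhere. For $P\in\mc P$, the polynomial $P(y,Jg(y))$ has degree at most $(d+1)D$. So for fixed $g$, the vectors $w(g,\cdot)$ span a space $U_g$ with
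$$
\dim U_g\le\HF_{(d+1)D}(X)\le(d+1)^n\HF_D(X),
$$
by \eqref{eq_double}. Similarly, for fixed $g'$, the vectors $w(\cdot,g')$ span a space of dimension at most $k:=((d+2)D)^n$.

Put $s=\lfloor2k/(\ga\nu(X))\rfloor$. Let $g_1,\dots,g_s$ be further independent copies of $g$, and let $U=\sum_jU_{g_j}$. Given $g'$, the $s+1$ vectors $w(g,g'),w(g_1,g'),\dots,w(g_s,g')$ are exchangeable, and at most $k$ of them lie outside the span of the others. Hence
$$
\bP\big(w(g,g')\notin U\big)\le\frac{k}{s+1}\le\frac{\ga\nu(X)}2.
$$
Fix values of $g_1,\dots,g_s$ for which this bound holds. Let $X'$ be the set of the points $y_i\in X$ with $\bP(w(g,g')\notin U\mid\mc E_i)\le\ga$. By Markov's inequality, $\nu(X')\ge\frac12\nu(X)$.

By \eqref{eq_spread}, for each $y\in X'$ the set $\{z:[y,z]\in U\}$ has $\HF_D\ge H$. The functional $[y,z]$ is the tensor product of the evaluations at $y$ and at $z$. Choosing $\HF_D(X')$ points of $X'$ with linearly independent evaluations, we obtain
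$$
4^{-n}H\cdot\HF_D(X)\le H\cdot\HF_D(X')\le\dim U\le s(d+1)^n\HF_D(X).
$$
Thus $\nu(X)\le2k(4d+4)^n/(\ga H)$. The first inequality in \eqref{eq_X} finishes the proof.
\end{proof}

The proposition is useful when $H$ is close to $D^{n+1}$. The next two lemmas will give \eqref{eq_spread} with such a value of $H$.

\begin{lem}\label{lem_growth}
Let $R\ge1$ and $L=\lceil p\log(pR)\rceil$. If a finite family of vectors in $K^R$ contains $L$ disjoint bases, then the set of its subset sums has $\HF_{LR}\ge p^R/2$.
\end{lem}

\begin{proof}
Let $A\subset K^R$ be finite and nonempty, and let $C$ be the set of subset sums of one basis. We claim that
\begin{equation}\label{eq_growth}
\HF_{D+R}(A+C)\ge\HF_D(A)^{1-1/p}\,p^{R/p}.
\end{equation}
After a linear change of coordinates, $C=\{0,1\}^R$. Let $E$ be the set of standard exponents for $A$ of degree at most $D$. Let $m\in E$ and $\eta\in\{0,1\}^R$, and assume that $p\nmid m_i+1$ whenever $\eta_i=1$. Then $m+\eta$ is standard for $A+C$. Indeed, suppose that a polynomial with leading exponent $m+\eta$ vanishes on $A+C$. Its mixed finite difference in the directions $i$ with $\eta_i=1$ vanishes on $A$ and has leading exponent $m$, a contradiction.

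Partition $\bZ_{\ge0}^R$ into the boxes $Q=pv+\{0,\dots,p-1\}^R$, and identify each box with $\fp^R$. Put $E_Q=E\cap Q$. Every element of the sumset $E_Q+C\subseteq\fp^R$ is then standard for $A+C$ and has degree at most $D+R$. To see this, note that in a coordinate where the addition wraps around, we may instead lower $m_i$ to $pv_i$ and take $\eta_i=0$.

Pl\"unnecke's inequality \cite[Chapter 6]{TV06} bounds the size of the $p$-fold sumset of $C$ by $(|E_Q+C|/|E_Q|)^p|E_Q|$ when $E_Q\neq\emptyset$. That sumset is $\fp^R$, so $|E_Q+C|\ge|E_Q|^{1-1/p}p^{R/p}$. Summing over $Q$ proves \eqref{eq_growth}.

Start from $A=\{0\}$ and $D=0$, and apply \eqref{eq_growth} $L$ times. This gives $\log_p\HF_{LR}\ge R-R(1-1/p)^L\ge R-1/p$, and $p^{1/p}\le2$.
\end{proof}

A \emph{$\rho$-random subset} of a finite set contains each element independently with probability $\rho$.

\begin{lem}\label{lem_robust}
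Let $R$ and $L$ be as in Lemma \ref{lem_growth}. Let $(v_i)_{i\in\Sigma}$ be a finite family in $K^R$, and let $\Sigma^*\subseteq\Sigma$. Suppose that a $\rho$-random subset of $\Sigma^*$ contains $L$ disjoint bases with probability at least $1/2$. Let $\eta$ be uniform in $\{0,1\}^\Sigma$. If $A\subseteq K^R$ satisfies
$$
\bP\Big(\sum_i\eta_iv_i\notin A\Big)\le\frac1{20}\exp(-\rho^2|\Sigma^*|),
$$
then $\HF_{LR}(A)\ge p^R/4$.
\end{lem}

\begin{proof}
Let $S$ be a $\rho$-random subset of $\Sigma^*$, conditioned to contain $L$ disjoint bases. By Lemma \ref{lem_growth}, we can fix a set $\mc I_S\subseteq\{0,1\}^S$ of size at least $p^R/2$ whose associated sums impose independent conditions on polynomials of degree at most $LR$. This independence is preserved by translation. Choose $\tilde\eta\in\{0,1\}^\Sigma$ uniformly from $\mc I_S$ on $S$, and uniformly and independently outside $S$.

Suppose that $\HF_{LR}(A)<p^R/4$. Given $S$ and the coordinates outside $S$, at most half of the possible sums lie in $A$. Hence $\bP(\sum\tilde\eta_iv_i\notin A)\ge1/2$.

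The density $\varphi$ of $\tilde\eta$ with respect to the uniform measure is an average of functions $2^{|S|}\mathbf 1_{\{\eta|_S=\omega\}}$. So, for an independent copy $S'$ of $S$,
$$
\bE(\varphi(\eta)^2)\le\bE\big(2^{|S\cap S'|}\big)\le4(1+\rho^2)^{|\Sigma^*|}.
$$
The Cauchy--Schwarz inequality gives $\frac14\le4\exp(\rho^2|\Sigma^*|)\,\bP(\sum\eta_iv_i\notin A)\le\frac15$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm_error}: Basic setting}
We first remove the points which are not dense.

\begin{prop}\label{prop_sparse}
With probability $1-o(1)$, no singular point of $f$ has exactly $s$ nonzero coordinates for any $s$ with $2\le s<\ep n$.
\end{prop}

\begin{proof}
Fix the support $S\subseteq\{0,\dots,n\}$, of size $s$. On the corresponding coordinate subspace, the $\partial_jf$ with $j\notin S$ restrict to independent $\al$-balanced forms $g_j$ of degree $d-1$. Each has $\binom{s+d-2}{d-1}\ge3s$ monomials, and none of these vanishes at a point $x$ with support $S$.

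Put $k=\min(3s,\lfloor0.1/\al\rfloor)$. Condition on all but $k$ coefficients of $g_j$, and apply Lemma \ref{lem_twopoint}. Then $g_j(x)$ is a constant plus $\sum_{i\le k}\xi_iv_i$, where all $v_i\ne0$. This sum is nonzero with probability between $k\al(1-\al)^{k-1}\ge0.9k\al$ and $0.1$. Hence
$$
\bP(g_j(x)=0)\le1-0.9k\al\le\rho:=\max(n^{-2.4s/n},\,0.92).
$$
Set one coordinate equal to $1$ and apply Lemma \ref{lem_expose} with $X=K^{s-1}$. By \eqref{eq_eps}, the supports of size $s$ contribute at most
$$
\binom{n+1}{s}\binom{n}{\le s}d^s\rho^{n-2s}\le\big(d(n+1)^2n^{-2.3}\big)^s+1.01^n\cdot0.92^{n/2}.
$$
The sum over $s$ tends to $0$.
\end{proof}

It remains to exclude dense wild points. By symmetry, it suffices to bound the probability by $o(1/n)$ in the chart $x_0=1$. From now on $f$ is a polynomial of degree at most $d$ in $x_1,\dots,x_n$, and $x\in K^n$ is singular if and only if $Jf(x)=0$. For $x\in K^n$ and $S\subseteq[n]$, let $x_S=(x_i)_{i\in S}$, and let $V_S\subset K$ be the $\fp$-span of $1$ and the entries of $x_S$. We call $x_S$ dense if $(1:x_S)$ is dense. Put
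$$
V=V_{[n]},\qquad r=\dim V,\qquad h=\dim V^2,\qquad e=[\fp(x):\fp].
$$
The closed point $P$ determined by $x$ has degree $e$, and $h_2(P)=h$.

\begin{lem}\label{lem_tail}
Let $S\subseteq[n]$ and $k\ge1$, and let $X\subseteq K^n$ be closed of dimension at most $s$. The probability that $f$ is singular at some $x\in X$ with $x_S$ dense and $\dim V_S^2\ge k$ is at most
$$
2\deg X\cdot\binom n{\le s}d^sp^{-k(n-|S|-s)}.
$$
\end{lem}

\begin{proof}
Condition on all coefficients except those of the monomials $x_jM$, where $j\notin S$ and $M$ involves only variables in $S$. For $j\notin S$, the derivative $\partial_jf$ is then a fixed polynomial plus $g_j(x_S)$, where the $g_j$ are independent $\al$-balanced polynomials of degree at most $d-1$. By Proposition \ref{prop_compare}(a) with $a=2$, Lemma \ref{lem_expose} applies with $\rho=(1+2^{-n})p^{-k}$.
\end{proof}

Set
$$
t:=\lceil n\log^{15}n\rceil,\qquad T:=n\log^{16}n,\qquad R:=(n+1)t.
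$$
Let $\Phi:K^{n+1}\to K^R$ be the $\fp$-linear map $z\mapsto(z,z^p,\dots,z^{p^{t-1}})$, where powers are taken coordinatewise. For a polynomial $g$ over $\fp$, put
$$
\tilde Jg(x):=\Phi(Jg(x))=\big(Jg(x),Jg(x^p),\dots,Jg(x^{p^{t-1}})\big).
$$
Let $B\subseteq K^n$ be the closed set of those $x$ for which the vectors $\tilde JM(x)$, with $M$ a monomial of degree at most $3$, do not span $K^R$.

Every dense $x$ with $h<e$ satisfies exactly one of the following conditions:
\begin{enumerate}
\item[$(\mc C_1)$] $r\le\ep n$;
\item[$(\mc C_{2,a})$] $r>\ep n$, $h\le T$ and $e\le h+\ep n/4$;
\item[$(\mc C_{2,b})$] $r>\ep n$, $h\le T$ and $e>h+\ep n/4$;
\item[$(\mc C_{3,a})$] $r>\ep n$, $h>T$ and $x\in B$;
\item[$(\mc C_{3,b})$] $r>\ep n$, $h>T$ and $x\notin B$.
\end{enumerate}
Let $F_{\mc C}(n)$ be the probability that $f$ is singular at some dense $x$ with $h<e$ which satisfies $\mc C$. Theorem \ref{thm_error} follows once we show that $F_{\mc C}(n)=o(1/n)$ in all five cases.

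\subsection{Proof of Theorem \ref{thm_error}: Cases $\mc C_1$ and $\mc C_2$}

\begin{prop}\label{prop_case1}
$F_{\mc C_1}(n)=o(1/n)$.
\end{prop}

\begin{proof}
Since $h<e$, Lemma \ref{lem_add}(a) gives $h\ge3r/2$. The point $x$ lies in an affine subspace of dimension $r-1$ defined over $\fp$, and there are at most $p^{rn}$ of these. There is also a set $S$ with $|S|\le2\ep n$ such that $V_S=V$ and $x_S$ is dense. By Lemma \ref{lem_tail} and \eqref{eq_eps},
\[
F_{\mc C_1}(n)\le\sum_{r\ge1}2\cdot1.01^n\,p^{rn-\frac32r(1-3\ep)n}\le\sum_{r\ge1}2\cdot1.01^n\,p^{-0.4rn}=o(1/n).\qedhere
\]
\end{proof}

\begin{prop}\label{prop_case2a}
$F_{\mc C_{2,a}}(n)=o(1/n)$.
\end{prop}

\begin{proof}
Fix $e\le2T$, and put $G=\bF_{p^e}$ and $s=\lfloor\ep n\rfloor$. Since $V^2\ne G$, there is $c\in G^\times$ such that $V$ is totally isotropic for the nondegenerate pairing $(v,w)\mapsto\mathrm{Tr}_{G/\fp}(cvw)$. Some $s$ coordinates of $x$ are linearly independent, and the other $n-s$ coordinates lie in their orthogonal complement. So there are at most $p^e2^np^{ne-s(n-s)}$ choices for $x$. By \eqref{eq_local}, each is singular with probability at most $2p^{-(n+1)(e-\ep n/4)}$. The product of these bounds is at most $p^{-\ep n^2/2}$, and we sum over $e$.
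\end{proof}

\begin{prop}\label{prop_case2b}
$F_{\mc C_{2,b}}(n)=o(1/n)$.
\end{prop}

\begin{proof}
Let $\mathfrak a(x)$ be the space of polynomials over $\fp$ of degree at most $d$ which vanish at $x$. The event $Jf(x)=0$ depends only on $\mathfrak a(x)$, so we take a union bound over these spaces.

\emph{Step 1: $x$ lies on a variety of small dimension.} Put $\kappa=\lceil\sqrt n\rceil$. Choose $I_0\subseteq[n]$ of size $\kappa$ with $\dim V_{I_0}=\kappa+1$. Starting from $I=I_0$, add an index to $I$ as long as some index raises $\dim V_I^2$ by more than $\kappa$. At the end, $|I|\le\kappa+T/\kappa$. Put $u=\dim V_I^2\le h$.

For $j\notin I$, multiplication by $x_j$ gives a linear map $V_{I_0}\to V_{I\cup\{j\}}^2/V_I^2$. Its target has dimension at most $\kappa$, so it has a nonzero kernel. Therefore
$$
x_j=b_j(x_I)/a_j(x_{I_0}),
$$
where $a_j$ is affine-linear over $\fp$, and $b_j$ is an $\fp$-combination of $u$ fixed monomials of degree at most $2$ whose values form a basis of $V_I^2$. In particular, $V_I$ generates $\fp(x)$.

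Let $Y\ni x$ be the closure of the graph of these rational functions. It is irreducible of dimension $|I|$. It has degree at most $2^n$, being a component of an intersection of quadrics. For given $u$, the number of possibilities for $Y$ is at most
$$
4^n(n+1)^{2u}p^{n(u+\kappa+1)}=p^{nu+o(n^2)}.
$$

\emph{Step 2: each $Y$ gives $p^{o(n^2)}$ spaces $\mathfrak a(x)$.} By Lemma \ref{lem_add}(b),
$$
\dim V^d\le T':=(T/\ep n)^d(n+1)=n\log^{O(1)}n.
$$
Choose monomials whose values form a basis of $V^d$; there are at most $(N+1)^{T'}$ possibilities. The space $\mathfrak a(x)$ is spanned by polynomials which are the difference of a monomial and a combination of the chosen monomials. At most $Np^{T'}$ polynomials have this shape.

If one of the spanning polynomials does not vanish on $Y$, replace $Y$ by a component through $x$ of its zero locus in $Y$, and repeat. After at most $|I|$ steps we reach a variety $Y'\ni x$ on which $\mathfrak a(x)$ vanishes. Then $\mathfrak a(x)$ is exactly the space of polynomials over $\fp$ of degree at most $d$ vanishing on $Y'$. Given the polynomials used, B\'ezout's inequality leaves at most $2^nd^{|I|}$ choices for $Y'$. The total count is $\exp(n^{3/2}\log^{O(1)}n)$.

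\emph{Step 3: the probability of each event.} Choose $S\supseteq I$ with $|S|\le n/2$ and $\dim V_S\ge\ep n$. By Lemma \ref{lem_add}(a),
$$
\dim V_S^4\ge\dim(V_I^2V_S)\ge\min(e,\,u+\ep n/2)\ge u+\ep n/4.
$$
Consider the map $g\mapsto Jg(x)$ on polynomials over $\fp$ of degree at most $5$. Its rank is $h_5(2P)$. By Lemma \ref{lem_jets}, the polynomials in the variables $S$ have an image of dimension at least $(|S|+1)u$. On this image, the coordinates $\partial_j$ with $j\notin S$ vanish. In those coordinates, the polynomials $x_jQ(x_S)$ with $j\notin S$ and $\deg Q\le4$ span a space of dimension $(n-|S|)\dim V_S^4$. Hence
$$
h_5(2P)\ge nu+\ep n^2/8.
$$
By \eqref{eq_local}, we conclude that $F_{\mc C_{2,b}}(n)\le\sum_{u\le T}p^{nu+o(n^2)}\cdot2p^{-nu-\ep n^2/8}=o(1/n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_error}: Case $\mc C_3$}

\begin{lem}\label{lem_B}
We have $\dim B\le n/2$ and $\deg B\le\exp(O(nt))$.
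\end{lem}

\begin{proof}
The set $B$ is defined over $\fp$ by minors of degree at most $3Rp^t$. This gives the bound on its degree.

Put $n_1=\lfloor n/7\rfloor$, $n_2=n_1+1$, $n_3=n_1+\lfloor\sqrt n\rfloor$ and $a=n_1+n_2+n_3\le n/2$. Since $t/n_1=O(\log^{15}n)$, integers $s_1,s_2,s_3$ with $|s_i|\le t/n_1$ satisfy
\begin{equation}\label{eq_norel}
s_1n_1+s_2n_2+s_3n_3=0\quad\Longrightarrow\quad s_1=s_2=s_3=0.
\end{equation}
Let $y\in K^a$ be the concatenation of $\fp$-bases of the three fields $\bF_{p^{n_i}}$. We claim that a polynomial of degree at most $3$ over $K$ can be given arbitrary values and first derivatives at the points $y^{p^j}$, $0\le j<t$.

The Frobenius conjugates of a basis of a finite field form a nonsingular matrix. So after a linear change of coordinates over $K$, the point $y^{p^j}$ becomes the indicator vector of
$$
E_j=\{(i,\,j\bmod n_i):i=1,2,3\}.
$$
Call the new coordinates $X_w$. By \eqref{eq_norel}, two distinct sets $E_j$ share at most one element. Say that two indices are \emph{adjacent} if they lie in a common $E_j$.

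Let $w\notin E_j$. The element $u\in E_j$ in the same block as $w$ is not adjacent to $w$. Suppose that the other two elements of $E_j$ were both adjacent to $w$, through $E_{j'}$ and $E_{j''}$. Then $j'-j$, $j-j''$ and $j''-j'$ would be multiples of the three different $n_i$. By \eqref{eq_norel} we would have $j'=j$, which is false. So a second element $v\in E_j$ is not adjacent to $w$. Among all values and first derivatives of $X_uX_vX_w$ at the $t$ points, only $\partial_w$ at the $j$-th point is nonzero. Hence the derivatives $\partial_w$ with $w\notin E_j$ can be adjusted freely at the $j$-th point, for every $j$.

Now write $E_j=\{u,v,w\}$. The four monomials $X_uX_v$, $X_uX_w$, $X_vX_w$ and $X_uX_vX_w$ vanish identically on the coordinate subspace of $E_{j'}$ for every $j'\ne j$. Their combinations realize every choice of the value and of $\partial_u,\partial_v,\partial_w$ at the $j$-th point. This proves the claim.

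The claim says that a certain minor, which is a polynomial over $\fp$ in $y$, is nonzero. It therefore also holds for every $y$ whose $a$ coordinates are algebraically independent over $\fp$.

Suppose that $\dim B\ge a$. Let $\xi$ be the generic point of a component of dimension at least $a$. There is a nontrivial relation
$$
\sum_{j<t}\big(c_jg(\xi^{p^j})+v_j\cdot\nabla g(\xi^{p^j})\big)=0,
$$
valid for all $g$ of degree at most $3$. Let $\ell$ be a linear form over $\fp$ with $\ell(\xi)$ transcendental. Complete it by coordinate functions to a linear map $\psi$ to affine $a$-space such that $\psi(\xi)$ has algebraically independent coordinates. Applying the relation to the polynomials $g\circ\psi$ and using the claim, we get $c_j=0$ and $\ell(v_j)=0$ for all $j$. The forms $\ell$ in question are the complement of a proper subspace, so they span all linear forms. Thus every $v_j=0$, a contradiction.
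\end{proof}

\begin{prop}\label{prop_case3a}
$F_{\mc C_{3,a}}(n)=o(1/n)$.
\end{prop}

\begin{proof}
Fix monomials of degree at most $2$ whose values form a basis of $V^2$. A uniformly random set of $\lfloor n/4\rfloor$ indices contains the variables of a given monomial with probability at least $1/20$. After adding at most $\ep n$ indices, we obtain a set $S$ with $|S|\le n/3$ such that $\dim V_S^2\ge T/20$ and $x_S$ is dense. By Lemmas \ref{lem_tail} and \ref{lem_B},
$$
F_{\mc C_{3,a}}(n)\le2^n\cdot2\exp(O(nt))(2d)^np^{-nT/120}.
$$
This is $o(1/n)$, because $T/t\to\infty$.
\end{proof}

\begin{prop}\label{prop_case3b}
$F_{\mc C_{3,b}}(n)=o(1/n)$.
\end{prop}

\begin{proof}
By Lemma \ref{lem_twopoint} with $\al'=1/n$, we may assume that
$$
f=f_*+\sum_{M\in\Omega}c_MM.
$$
Here $f_*$ and the $c_M\in\fp^\times$ are fixed, and $\Omega$ is a $\frac1n$-random subset of the $N$ monomials. Call a set of $R$ monomials an \emph{$x$-basis} if the vectors $\tilde JM(x)$ of its members form a basis of $K^R$.

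\emph{Step 1: $\Omega$ contains many disjoint $x$-bases, simultaneously for all dense $x\notin B$.} Such a point has an $x$-basis $\mc B$ consisting of monomials of degree at most $3$. There are $\Theta(n^{d-3})$ monomials $u$ of degree $d-3$ with $u(x)\ne0$. For each of them $u\mc B$ is an $x$-basis, because multiplication by $u$ acts invertibly on values and first derivatives at every conjugate of $x$. Each monomial lies in at most $2^d$ of the sets $u\mc B$.

Hence there is an integer $m=\Theta(n^{d-4})$, independent of $x$, with the following property. For every subspace $U\subset K^R$ of codimension $k\ge1$, the set
$$
W(x,U):=\{M:\tilde JM(x)\notin U\}
$$
has at least $2kmn$ elements. By the Chernoff bound, $\bP(|W(x,U)\cap\Omega|<km)\le\exp(-km/4)$.

By \cite{RBG01}, a list of $N$ polynomials of degree at most $\Delta$ in $v$ variables, over any field, has at most $\binom{N\Delta+v}{v}$ zero patterns. Apply this to the polynomials
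$$
\chi\cdot\big(JM(y_0),\dots,JM(y_{t-1})\big),\qquad\chi\in K^R,\quad y_0,\dots,y_{t-1}\in K^n,
$$
which have degree at most $d+1$ in at most $2R$ variables. It follows that, as $x$ and $U$ vary, there are $\exp(O(R\log n))$ sets $W(x,U)$ with $k=1$. For general $k$, each set is a union of $k$ of these, so there are $\exp(O(kR\log n))$.

Since $R\log n=o(m)$, with probability $1-o(1/n)$ we have $|W(x,U)\cap\Omega|\ge km$ for all dense $x\notin B$ and all $U$. By Edmonds' theorem \cite{Edm65}, a finite family of vectors contains $m$ disjoint bases if, for every $k$, every subspace of codimension $k$ omits at least $km$ of them. So with probability $1-o(1/n)$, the set $\Omega$ contains $m$ disjoint $x$-bases for every dense $x\notin B$.

Call $\Omega$ \emph{bad} if $f$ has a singular point $x$ such that $\Omega$ contains $m$ disjoint $x$-bases. It now suffices to show that $\bP(\Omega\text{ is bad})=o(1/n)$. For each bad $\Omega$, fix such a point $x(\Omega)$ and a union $\Omega^*\subseteq\Omega$ of $m$ disjoint $x(\Omega)$-bases.

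\emph{Step 2: thinning.} Put
$$
\tau=n^{5-d}\log^7n,\qquad\rho=\frac{\log^3n}{\tau m},\qquad L=\lceil p\log(pR)\rceil.
$$
Note that $\tau m=\Theta(n\log^7n)$. Let $\Sigma$ be a $\tau$-random subset of $\Omega$. For bad $\Omega$, put $\Sigma^*=\Sigma\cap\Omega^*$. Say that $(\Omega,\Sigma)$ is \emph{rich} if the following hold: $\Omega$ is bad; $|\Sigma^*|\le4\tau mR$; and a $\rho$-random subset of $\Sigma^*$ contains $L$ disjoint $x(\Omega)$-bases with probability at least $1/2$. We claim that
\begin{equation}\label{eq_rich}
\bP(\Omega\text{ is bad})\le2\,\bP((\Omega,\Sigma)\text{ is rich}).
\end{equation}

Fix a bad $\Omega$. The two thinnings together produce a $\tau\rho$-random subset of $\Omega^*$. Form $L$ disjoint groups of $\lfloor m/L\rfloor$ bases, and expose the bases of one group successively. If the vectors retained so far span a subspace of codimension $k$, then the next basis has $k$ vectors independent modulo that subspace. So each basis multiplies the expected codimension by at most $1-\tau\rho$. The probability that the retained vectors of some group fail to span is thus at most
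$$
LR(1-\tau\rho)^{\lfloor m/L\rfloor}=LR\exp(-\Theta(\log^2n))=o(1).
$$
By Markov's inequality, the last condition for richness fails with probability $o(1)$, and the size condition fails with probability at most $1/4$. This proves \eqref{eq_rich}.

\emph{Step 3: splitting $f$ into independent summands.} Condition on $\Omega_0=\Omega\setminus\Sigma$. The $N'=N-|\Omega_0|$ other monomials then belong to $\Sigma$ independently, each with odds $\tau/(n-1)$. Define $\be$ by
$$
\frac{2\be}{1-\be}=\frac{\tau}{n-1}.
$$
Let $\Sigma'$ and $\Sigma''$ be independent $\be$-random subsets of these $N'$ monomials, and put
$$
g=\sum_{M\in\Sigma'}c_MM,\qquad g'=f_*+\sum_{M\in\Omega_0\cup\Sigma''}c_MM.
$$
For each set $\Lambda$ disjoint from $\Omega_0$ such that $(\Omega_0\cup\Lambda,\Lambda)$ is rich, let $\mc E_\Lambda$ be the event that $\Sigma'$ and $\Sigma''$ are disjoint with union $\Lambda$. Put $y_\Lambda=x(\Omega_0\cup\Lambda)$. These events are disjoint and are determined by $(g,g')$, and $J(g+g')(y_\Lambda)=0$ on $\mc E_\Lambda$. By the choice of $\be$,
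\begin{equation}\label{eq_couple}
\bP(\mc E_\Lambda)=(2\be(1-\be))^{|\Lambda|}(1-\be)^{2(N'-|\Lambda|)}=(1-\be^2)^{N'}\,\bP(\Sigma=\Lambda\mid\Omega_0).
\end{equation}
Since $d\ge7$, we have $\be^2N=O(n^{8-d}\log^{14}n)=o(t)$. Thus $(1-\be^2)^{N'}=\exp(-o(t))$.

\emph{Step 4: applying the sieve.} Given $\mc E_\Lambda$, the set $\Sigma'$ is a uniformly random subset of $\Lambda$. So $\Phi(Jg(y_\Lambda))$ is the sum of a uniformly random subfamily of the vectors $c_M\tilde JM(y_\Lambda)$, $M\in\Lambda$. By richness, Lemma \ref{lem_robust} applies to this family. Moreover, $\HF_{LRp^t}(A)\ge\HF_{LR}(\Phi(A))$ for every $A\subseteq K^{n+1}$. Hence \eqref{eq_spread} holds with
$$
D=LRp^t,\qquad H=\tfrac14p^{(n+1)t},\qquad\ga=\tfrac1{20}\exp(-4\rho^2\tau mR).
$$
Here $\rho^2\tau mR=R\log^6n/(\tau m)=O(t/\log n)$, so $\ga=\exp(-o(t))$. Since $n\log n=o(t)$, Proposition \ref{prop_sieve} gives
$$
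\sum_\Lambda\bP(\mc E_\Lambda)\le12\ga^{-1}(2d+4)^{2n}(LR)^{n+1/2}p^{-t/2}=p^{-t/2+o(t)},
$$
uniformly in $\Omega_0$. By \eqref{eq_rich} and \eqref{eq_couple}, $\bP(\Omega\text{ is bad})\le p^{-t/2+o(t)}=o(1/n)$.
\end{proof}

This completes the proof of Theorem \ref{thm_error}, and hence of Theorems \ref{main thm} and \ref{main thm_window}.

\section{Sharpness of the threshold}\label{Sec5}

\begin{prop}\label{prop_sharp}
Fix $p$, $d\ge7$ and $c\in\mathbb R$. Suppose that the coefficients of the form $f_n$ of degree $d$ over $\fp$ are independent, and that each is nonzero with probability exactly $\frac{\log n+c}{n}$. Then
$$
\lim_{n\to\infty}\bP(f_n\text{ is smooth})=\exp(-\exp(-c))\prod_{i=1}^\infty(1-p^{-i}).
$$
\end{prop}

\begin{proof}
For large $n$, the form is $\frac{0.9\log n}{n}$-balanced. Since $(n+1)(1-\frac{\log n+c}{n})^{n+1}\to\exp(-c)$, we have $\pi_n\to\exp(-\exp(-c))$. Now apply Theorem \ref{main thm_window}.
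\end{proof}

Suppose that $n\al_n-\log n$ does not tend to infinity. Then, for some $c$, we have $\al_n\le\frac{\log n+c}{n}$ along a subsequence. The forms in Proposition \ref{prop_sharp} are $\al_n$-balanced along this subsequence, and they violate the conclusion of Theorem \ref{main thm}(a). So, for $d\ge7$, that conclusion holds for all $\al_n$-balanced forms if and only if $n\al_n-\log n\to\infty$.

\section{Extending to characteristic zero}\label{Sec6}

\begin{proof}[Proof of Corollary \ref{main cor}]
The subscheme of $\PP^n_\bZ$ defined by $f_n$ and its partial derivatives is proper over $\bZ$. If its generic fibre is nonempty, then so is every fibre. Hence $f_n$ is smooth over $\bC$ as soon as it is smooth modulo one prime.

In (a), Theorem \ref{main thm} gives
$$
\liminf_{n\to\infty}\bP(f_n\text{ is smooth over }\bC)\ge\prod_{i=1}^\infty(1-p^{-i})
$$
for infinitely many primes $p$. The right side tends to $1$ as $p\to\infty$.

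In (b), the same argument with Proposition \ref{prop_sharp} shows that the lower limit is at least $\exp(-\exp(-c))$. Conversely, a smooth form has no singular coordinate point, and the probability of having none tends to $\exp(-\exp(-c))$.
\end{proof}

\end{document}
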